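# Optimal Domination Bounds for Score-Based Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation methods select training data by ranking the $n$ points once and keeping the top $k$. Wang, Zeng, Jin and Jia measured such *linear heuristics* by their domination number, the worst-case number of size-$k$ subsets that the selected set matches or beats. They proved that no linear heuristic is optimal at every budget $k$. We determine how good one can be, given unlimited computation.

The largest fraction of subsets that a ranking can be guaranteed to dominate at all budgets is $(c^*+o(1))/n$. The constant $c^*\in[2,3.07)$ is given by a variational formula involving a Takagi-type function. With $L$ rankings the fraction is $\Theta(n^{-1/L})$, uniformly in $L$. Reaching the median at every budget takes $\log_2 n+O(\log\log n)$ rankings, which to first order is the number of random shuffles that suffices. All our impossibility results hold for coverage utilities.

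We also characterize, up to a constant factor, the budget-dependent guarantees that one ranking can offer. Finally, for fixed $m$ and large $n$, we find the exact best domination number over the budgets $m\le k\le l$, where $2m\le l\le n-m$. This proves a 1997 conjecture of Bajnok and Shahriari on cutsets of the Boolean lattice.

## 1 Introduction

A common approach to *Data Quality Management* (DQM) gives each training point a score and keeps the points with the highest scores. One ranking then serves every selection budget. The Shapley value, the least core and leave-one-out error are all used in this way.

Wang, Zeng, Jin and Jia [1] introduced a worst-case analysis of this approach. They showed that no linear heuristic always selects the best subset at every budget, and they proved much stronger negative results for symmetric scores and for the Shapley value. Their general theorem, however, excludes only exact optimality. It leaves room for a better score whose top $k$ points always beat 99% of the size-$k$ subsets, or at least the median one.

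We close this gap with matching upper and lower bounds.

1. **One ranking.** The best fraction that can be guaranteed at all budgets is $(c^*+o(1))/n$ (Theorem 1).
2. **Trade-offs between budgets.** A weighted-sum test decides, up to a factor $3e$, which budget-dependent guarantees one ranking can offer (Theorem 2).
3. **Exact domination numbers.** For fixed $m$ and large $n$, the best domination number over $m\le k\le n-m$ is $\binom{n-1}{m}-\binom{n-1}{m-1}$. We also solve every range $m\le k\le l$ with $2m\le l<n-m$ (Theorem 3).
4. **Several rankings.** Choosing the best of $L$ rankings at each budget raises the optimal fraction to $\Theta(n^{-1/L})$ (Theorem 4). Random orderings achieve this order with constant probability.

## 2 Related Work

Table 1 compares our results with the best earlier ones known to us.

| Question | Earlier work | This paper |
|---|---|---|
| Best fraction, one ranking | below $1$ [1]; tends to $0$ [8] | $(c^*+o(1))/n$ |
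| Attainable guarantees | a recursive test [6] | a closed-form test, within $3e$ |
| Best number on $[m,l]$, for $2m\le l\le n-m$ and large $n$ | bounds and a conjecture [6, 7] | conjecture proved |
| Best fraction, $L$ rankings | none | $\Theta(n^{-1/L})$ |

*Table 1: The results of [6, 7, 8] concern cutsets and are translated by Lemma 1.*

**Limits of Data Valuation.** The framework of [1] adapts the domination analysis of Glover and Punnen [2]. Later work shows that Shapley values can be no better than guessing for comparing two subsets [3], and it quantifies the coverage lost by symmetric scores [4]. These results restrict the scoring rule, whereas ours cover every rule.

**Incremental Maximization.** For monotone submodular utilities, the best approximation factor that one ordering can guarantee at all budgets lies between $1.25$ and $1.373$ [5]. That criterion compares utility values with the optimum. The domination number measures rank among the competing subsets.

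**Cutsets.** A cutset is a family of sets that meets every maximal chain of the Boolean lattice. Bajnok and Shahriari [6], following Daykin, characterized the level sizes of cutsets by a Kruskal–Katona recursion, which we recall as Lemma 3. Their Conjecture 11 is our Theorem 3 in cutset form. They proved it for $m=1$, and Bajnok [7] supplied the construction for all $m$. We prove that this construction is optimal.

The result closest to Theorem 1 is due to Haines and Shahriari [8]: a cutset can occupy a vanishing fraction of every level. We know of no earlier determination of the rate. Frankl, Matsumoto, Ruzsa and Tokushige [9] showed that rescaled Kruskal–Katona functions converge to Takagi-type functions. Our Lemma 4 is a version of that fact with the uniformity we need.

## 3 Formalism and Algorithmic Framework

Let $\mathcal D=[n]$ with $n\ge2$, and let $U:2^{\mathcal D}\to\mathbb R$ be a utility function. The budgets are $k=1,\dots,n-1$. Write
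$$r_U(S)=\#\{S'\subseteq\mathcal D:\ |S'|=|S|,\ U(S')\le U(S)\}.$$

**Definition 1 ($L$-linear heuristic).** An $L$-linear heuristic maps each $U$ to $L$ orderings of $\mathcal D$. For budget $k$, it returns the best of their $L$ prefixes of length $k$.

Every ordering is induced by some scores, so $L=1$ gives exactly the linear heuristics of [1]. The orderings may depend on $U$ in any way.

**Definition 2 (Domination number and ratio).** The domination number $d(n,k)$ of a heuristic is the minimum over $U$ of $r_U(S)$, where $S$ is its output for budget $k$. Its domination ratio is $d(n,k)/\binom nk$. For a set $K$ of budgets, let
$$\rho_L(n,K)=\max_{L\text{-linear heuristics}}\ \min_{k\in K}\ d(n,k)\Big/\binom nk .$$
We write $\rho_L(n)$ when $K$ contains all budgets.

For a family $\mathcal B$ of sets, let $\mathcal B_k$ consist of its members of size $k$. Its *density* at level $k$ is $|\mathcal B_k|/\binom nk$.

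**Definition 3 ($L$-cutset).** A family $\mathcal B$ of nonempty proper subsets of $\mathcal D$ is an $L$-cutset if, for any $L$ orderings, there is a $k$ such that all $L$ prefixes of length $k$ lie in $\mathcal B$. A cutset is a $1$-cutset.

A *coverage utility* is a nonnegative combination of the functions $\chi_X(S)=\mathbf 1[S\cap X\ne\emptyset]$. It is monotone and submodular.

**Lemma 1.**

(a) *Let $1\le d_k\le\binom nk$ be integers. If no $L$-cutset has $|\mathcal B_k|<d_k$ for all $k$, then some $L$-linear heuristic has $d(n,k)\ge d_k$ for all $k$.*

(b) *For every $L$-cutset $\mathcal B$ there is a coverage utility $U$ with $r_U(S)=|\mathcal B_k|$ for all $k$ and all $S\in\mathcal B_k$.*

Part (b) gives the converse of (a), with a single utility that defeats every choice of orderings. It follows that $\rho_L(n,K)$ is the minimum, over $L$-cutsets supported on the levels in $K$, of the largest level density.

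The heuristic in (a) has two phases. It first marks every $k$-set with $r_U(S)<d_k$. It then searches for $L$ orderings that have an unmarked prefix at every budget.

## 4 Worst-Case Analysis

All proofs are in the Appendix. By Lemma 1, every theorem below is unchanged if only coverage utilities are allowed.

We first define the constant $c^*$. For $p\in(0,1)$ and $q=1-p$, let $T_p$ be the unique continuous function on $[0,1]$ that vanishes at $0$ and $1$ and satisfies
$$T_p(qv)=v+qT_p(v),\qquad T_p(q+pv)=1-v+pT_p(v)\qquad(0\le v\le1).\tag{1}$$
The function $T_{1/2}$ is twice Takagi's nowhere differentiable function. Call $w:[0,\frac12]\to[0,1]$ a *schedule* if it is Lipschitz, vanishes near $0$, and has $w(\frac12)\ge\frac12$. Define
$$\operatorname{cost}(w)=\operatorname*{ess\,sup}_{0<p<1/2}\big[w'(p)+T_p(w(p))\big],\qquad c^*=\inf_{\text{schedules }w}\operatorname{cost}(w).$$

**Theorem 1.** $\lim_{n\to\infty}n\,\rho_1(n)=c^*$, *and* $2\le c^*<3.07$.

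So for large $n$ there is a coverage utility on which every ranking has a budget where it is strictly beaten by at least a $1-3.07/n$ fraction of the subsets. In the formula, $w(p)$ is the fraction of sets of size $pn$ that cannot be reached without passing through a bad prefix. Declaring a $c/n$ fraction of each level bad raises $w$ at rate $c$. The ranking's freedom to choose its next point lowers $w$ at rate $T_p(w)$.

An analyst may care more about some budgets than others. Given integer targets $1\le d_k\le\binom nk$, put $\alpha_k=(d_k-1)/\binom nk$ and
$$\Lambda=\max_{1\le t\le n/2}\ \frac1t\max\Big\{\sum_{k=1}^t k\,\alpha_k,\ \sum_{k=1}^t k\,\alpha_{n-k}\Big\}.$$

**Theorem 2.** *If $\Lambda\le1/e$, some linear heuristic has $d(n,k)\ge d_k$ for all $k$. If $\Lambda\ge3$, none does.*

For example, one linear heuristic guarantees the ratio $1/(e\min\{k,n-k\})$ at every $k$. Another guarantees the constant ratio $1/(2e)$ at all powers of two up to $n/2$. Up to constants, two budgets $k,k'\le n/2$ compete only when they have the same order of magnitude.

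For a uniform target on the domination number itself, we obtain an exact answer. Let $g_n(m,l)$ be the largest $d$ such that some linear heuristic has $d(n,k)\ge d$ for all $m\le k\le l$.

**Theorem 3.** *Fix $m\ge1$. For all sufficiently large $n$,*
$$g_n(m,l)=\begin{cases}\binom nm-\binom n{m-1}&\text{if }2m\le l\le n-m-1,\\[3pt]\binom{n-1}m-\binom{n-1}{m-1}&\text{if }l=n-m.\end{cases}$$

A natural remedy for these limits is to compute several valuations and keep, at each budget, the one that validates best. The last theorem measures what this gains.

**Theorem 4.**

(a) *For all $n\ge2$, all $L\ge1$, and every nonempty set of budgets $K\subseteq[n/4,3n/4]$,*
$$|K|^{-1/L}\le\rho_L(n,K)\le20\,|K|^{-1/L},\qquad (n-1)^{-1/L}\le\rho_L(n)\le40\,(n-1)^{-1/L}.$$

(b) *Fix $\alpha\in(0,1)$. As $n\to\infty$, the least $L$ with $\rho_L(n)\ge\alpha$ is*
$$\frac{\ln n}{\ln(1/\alpha)}+O_\alpha(\ln\ln n).$$

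For comparison, fix any $U$ and take $L$ independent uniformly random orderings. By a union bound, with probability at least $1-\delta$ their best prefix dominates a $(\delta/n)^{1/L}$ fraction at every budget. Computing the orderings from full knowledge of $U$ therefore improves the worst-case ratio by at most a constant factor, for fixed $\delta$. It does not change the leading term of the number of rankings needed.

## 5 Limitations

**Ordinal Criterion.** Domination numbers ignore the size of utility differences. Our hard instances can have gap $1$ as unrestricted $[0,1]$-valued utilities, but their normalized coverage versions have small gaps. We make no claim that such instances are typical of real learning tasks.

**Computation.** As in [1], the analysis allows unlimited computation. The optimal heuristic from Lemma 1 reads all $2^n$ utility values.

**Constants.** We have a variational formula for $c^*$ but no closed form. We have not optimized the constants in Theorems 2 and 4 or the threshold on $n$ in Theorem 3.

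## 6 Conclusion

We have determined how far the impossibility theorem of [1] can be strengthened. The best ranking guarantees a $(c^*+o(1))/n$ fraction of the subsets across all budgets, and the best $L$ rankings guarantee $\Theta(n^{-1/L})$. Constant fractions are attainable on geometrically spaced budgets. It remains open whether $n\rho_L(n)^L$ converges for fixed $L\ge2$.

# Appendix

## A Proof of Lemma 1 and Common Tools

*Proof of Lemma 1.* (a) Given $U$, let $\mathcal B_k$ consist of the $k$-sets with $r_U(S)<d_k$. If $\mathcal B_k$ is nonempty, its best member has $r_U\ge|\mathcal B_k|$. Hence $|\mathcal B_k|<d_k$, and $\mathcal B$ is not an $L$-cutset. Output $L$ orderings that witness this.

(b) The function $-\mathbf 1_{\mathcal B}$ has the required values of $r_U$. The constant $1$ and the monomials $1-\chi_X(S)=\prod_{i\in X}\mathbf 1[i\notin S]$, for $X\neq\emptyset$, form a basis of all set functions. Since $-\mathbf 1_{\mathcal B}$ vanishes at $\emptyset$, it is a linear combination of the $\chi_X$. Adding a large multiple of $\sum_X\chi_X$ makes every coefficient positive. The added function depends only on $|S|$, so $r_U$ is unchanged. ∎

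In the *colex order*, $S$ precedes $S'$ if $\max(S\triangle S')\in S'$. A *segment* is an initial segment of a level in this order. For a family $\mathcal A$ of $k$-sets, let $\mathcal A^+$ be the family of $(k+1)$-sets all of whose $k$-subsets lie in $\mathcal A$.

Let $0\le k\le n-2$, and let $\mathcal A$ be the segment of density $u$ at level $k$. Define $\Phi_{n,k}(u)$ as the density of $\mathcal A^+$, and put $\sigma_{n,k}(u)=u-\Phi_{n,k}(u)$. Clearly $\Phi_{n,k}$ is nondecreasing. We use two classical facts.

**(KK) Kruskal–Katona theorem** (see [10]). If $\mathcal A$ is a segment, so is $\mathcal A^+$. Among families of $k$-sets of a given size, the segment maximizes $|\mathcal A^+|$. If a segment has size $\sum_{i=0}^{r-1}\binom{c_i}{k-i}$ with $c_0>\dots>c_{r-1}\ge k-r+1\ge1$, then $|\mathcal A^+|=\sum_{i=0}^{r-1}\binom{c_i}{k-i+1}$.

**(BT) Bollobás–Thomason inequality** [11]. For $k\ge1$, we have $\Phi_{n,k}(u)\le u^{1+1/k}$.

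Since $\sigma_{n,0}=0$, it follows that $\sigma_{n,k}\ge0$ for all $k$. We also need an upper bound.

**Lemma 2.** *Put $a=k+1$, $b=n-k-1$, $p=k/n$ and $q=1-p$. For $1\le k\le n-3$,*
$$\sigma_{n,k}(qv)=\frac vn+\frac bn\,\sigma_{n-1,k}(v),\qquad \sigma_{n,k}(q+pv)=\frac{1-v}n+\frac an\,\sigma_{n-1,k-1}(v).\tag{2}$$
*For $0\le k\le n-2$,*
$$\sigma_{n,k}(u)\le\frac1{k+1}+\frac1{n-k-1}.\tag{3}$$

*Proof.* The segment of density $qv$ is the segment of density $v$ in $\binom{[n-1]}k$. No member of its $\mathcal A^+$ contains $n$, so $\Phi_{n,k}(qv)=\frac bn\Phi_{n-1,k}(v)$.

The segment of density $q+pv$ consists of $\binom{[n-1]}k$ together with the sets $S\cup\{n\}$, where $S$ ranges over the segment of density $v$ in $\binom{[n-1]}{k-1}$. So $\Phi_{n,k}(q+pv)=\frac bn+\frac an\Phi_{n-1,k-1}(v)$. These two identities give (2).

We prove (3) by induction on $n$. It is trivial if $a=1$ or $b=1$. Otherwise, using $n=a+b$, the first expression in (2) is at most
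$$\frac1n+\frac bn\Big(\frac1a+\frac1{b-1}\Big)=\frac1a+\frac b{n(b-1)}\le\frac1a+\frac1b.$$
The last step is equivalent to $b\le a(b-1)$, which holds for $a,b\ge2$. Exchanging $a$ and $b$ bounds the second expression. ∎

Say that $\mathcal B$ *blocks* $S$ if every ordering of the elements of $S$ has a prefix in $\mathcal B$. Given multiples $\alpha_k\in[0,1]$ of $1/\binom nk$, define
$$u_0=0,\qquad u_k=\min\{1,\ \Phi_{n,k-1}(u_{k-1})+\alpha_k\}\quad(1\le k\le n-1).\tag{4}$$
Define $\tilde u_k$ in the same way from the reversed sequence $(\alpha_{n-k})$.

**Lemma 3** (cf. [6, Theorem 6]). *Consider the families of nonempty proper subsets whose density at each level $k$ is at most $\alpha_k$.*

(a) *Each such family blocks at most a fraction $u_k$ of level $k$.*

(b) *One of them blocks exactly the segment of density $u_k$ at every level $k$.*

(c) *If one of them is a cutset, then $u_h+\tilde u_h\ge1$, where $h=\lfloor n/2\rfloor$.*

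*Proof.* If $\mathcal A$ is the family of blocked $(k-1)$-sets, then the blocked $k$-sets form $\mathcal A^+\cup\mathcal B_k$. Part (a) follows by induction from (KK). For (b), let $\mathcal B_k$ consist of the $\alpha_k\binom nk$ sets that follow $\mathcal A^+$ in colex order, or all remaining sets if there are fewer.

For (c), suppose $u_h+\tilde u_h<1$. Let $S$ and $S'$ be the first $h$ and the last $h$ points of a uniformly random ordering. By (a), with positive probability $S$ is not blocked by $\mathcal B$ and $S'$ is not blocked by the complements of the members of $\mathcal B$. We can then reorder $S$ and $S'$ internally so that no prefix of length at most $h$ or at least $n-h$ lies in $\mathcal B$. These are all the prefixes, so $\mathcal B$ is not a cutset. ∎

## B Proof of Theorem 1

**Theorem 1 (Restated).** $n\rho_1(n)\to c^*$, *and* $2\le c^*<3.07$.

Fix $0<a<\frac12$. The right sides of (1) define an operator on the continuous functions of $(p,u)\in[a,1-a]\times[0,1]$ that vanish at $u\in\{0,1\}$. The two formulas agree at $u=q$, where both give $1$. The operator contracts the supremum norm by the factor $1-a$. So $T_p(u)$ exists and is jointly continuous, and the same argument with $p$ fixed gives uniqueness.

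**Lemma 4.** *As $n\to\infty$, we have $n\sigma_{n,k}(u)-T_{k/n}(u)\to0$, uniformly over $k/n\in[a,1-a]$ and all segment densities $u$.*

*Proof.* Let $\delta(a)$ be the limit superior of the maximum absolute error. It is finite by (3).

Multiply (2) by $n$. The result has the form (1), with $(n-1)\sigma_{n-1,k}$ and $(n-1)\sigma_{n-1,k-1}$ on the right and coefficients $q+O(1/n)$ and $p+O(1/n)$. Both $k/(n-1)$ and $(k-1)/(n-1)$ equal $p+O(1/n)$. Subtracting (1) and using the uniform continuity of $T$ gives $\delta(a)\le(1-a)\delta(a')$ for all $0<a'<a$.

Applying this along $r$ steps from $a$ down to $a/2$ gives $\delta(a)\le(1-a/2)^r\delta(a/2)$. Since $r$ is arbitrary, $\delta(a)=0$. ∎

Let $H(x)=x\ln(1/x)$ and $G_p(u)=H(u)/H(q)$. By concavity, $H(q)\ge p\ln2$ for $p\le\frac12$.

**Lemma 5.** *For $p\le\frac12$, we have $G_p(u)\le T_p(u)\le G_p(u)+1.07u$.*

*Proof.* Direct calculation gives $G_p(qv)=v+qG_p(v)$. Put
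$$\psi(v)=1-v+pG_p(v)-G_p(q+pv).$$
Then $\psi(0)=\psi(1)=0$ and $H(q)\psi''(v)=-p/v+p^2/(q+pv)<0$, so $\psi\ge0$. Concavity of $G_p$ gives $G_p(q+pv)\ge1-v$. Therefore
$$\psi(v)\le pG_p(v)\le\frac1{e\ln2}<0.535\le1.07q.$$
The contraction maps $G_p+E$ to $G_p+\hat E$, where $\hat E(qv)=qE(v)$ and $\hat E(q+pv)=\psi(v)+pE(v)$. It thus preserves the closed condition $0\le E(u)\le1.07u$. This condition holds for $E=0$, so it holds at the fixed point. ∎

The next lemma handles the singularity of $T_p$ at $p=0$.

**Lemma 6.** *Let $u:[0,\frac12]\to[0,1]$ be locally Lipschitz on $(0,\frac12]$, with $u(\frac12)\ge\frac12$ and $u(p)\le Cp$ for some $C$. If $c\ge0$ and $u'+T_p(u)\le c$ almost everywhere, then $c^*\le c$.*

*Proof.* Take $0<\varepsilon<\frac12$ with $C\varepsilon\le1/e$, and set $w(p)=\big(u(p)-\varepsilon(\varepsilon-p)_+\big)_+$. This is a schedule, and it equals $u$ for $p\ge\varepsilon$. On the set $\{w=0\}$ we have $w'+T_p(w)=0$ almost everywhere.

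Where $p<\varepsilon$ and $w>0$, we have $w'=u'+\varepsilon$ almost everywhere, and $w\le u\le C\varepsilon$. Since $H$ increases on $[0,1/e]$, Lemma 5 gives
$$T_p(w)\le G_p(u)+1.07C\varepsilon\le T_p(u)+1.07C\varepsilon.$$
So $\operatorname{cost}(w)\le c+\varepsilon+1.07C\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1.*

**Step 1: $c^*<3.07$.** Put $r=\sqrt{2p}$ and $u(p)=r^3/2$. Then $u\le p$ and $u'=1.5r$. From $H(q)\ge\frac12r^2\ln2$ we get $G_p(u)\le r+\frac3{\ln2}H(r)$. By Lemma 5,
$$u'+T_p(u)\le f(r):=2.5r+4.33H(r)+0.54r^3.$$
We have $f(1)=3.04$ and $f'(1)=-0.21$, and $f''(r)=-4.33/r+3.24r\le-1$ on $(0,1]$. Hence
$$f(1-x)\le3.04+0.21x-x^2/2\le3.063.$$
Lemma 6 gives $c^*\le3.063$.

**Step 2: $c^*\ge2$.** The function $H(p)-H(1-p)$ is concave on $[0,\frac12]$ and vanishes at both ends. So $T_p(p)\ge G_p(p)\ge1$ for $0<p\le\frac12$.

Suppose a schedule $w$ has cost below $2$. Let $p_1\in(0,\frac12]$ be the first positive point with $w(p_1)=p_1$. By continuity of $T$, we have $w'<1$ almost everywhere on some interval ending at $p_1$. This contradicts $w(p)<p$ on $(0,p_1)$.

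**Step 3: $\limsup n\rho_1(n)\le c^*$.** Let $c>c^*$, and take a schedule $w$ of cost below $c$. Replace $w$ by $\min\{1,(1+\eta)w\}$ for a small $\eta>0$. The cost stays below $c$, and now $w(\frac12)>\frac12$. Choose $a>0$ such that $w=0$ on $[0,2a]$.

Run (4) with $\alpha_k$ equal to $c/n$ rounded down to a multiple of $1/\binom nk$. We claim that, for large $n$, we have $u_k\ge w(k/n)$ for all $k\le n/2$.

The claim is trivial for $k\le2an$. Suppose it holds for $k$, where $2an<k+1\le n/2$. Put $p=k/n$, and let $u\le u_k$ be $w(p)$ rounded up to a multiple of $1/\binom nk$. At these levels all rounding errors are $o(1/n)$. By monotonicity of $\Phi_{n,k}$ and Lemma 4, uniformly in $k$,
$$\Phi_{n,k}(u_k)+\alpha_{k+1}\ge u-\sigma_{n,k}(u)+\alpha_{k+1}\ge w(p)+\frac{c-T_p(w(p))-o(1)}n.$$
Integrating $w'\le\operatorname{cost}(w)-T_p(w)$ gives
$$w\big(p+\tfrac1n\big)\le w(p)+\frac{\operatorname{cost}(w)-T_p(w(p))+o(1)}n.$$
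Since $\operatorname{cost}(w)<c$ and $w\le1$, the claim follows.

Now take $k=\lceil n/2\rceil-1$. For large $n$, we have $u_k\ge w(k/n)\ge1-k/n$. By Lemma 3(b), some family on levels $1,\dots,k$, with densities at most $c/n$, blocks every $k$-subset of $[n-1]$. Add to it the complements of its members, which lie on other levels.

An ordering that avoids the original family places the point $n$ among its first $k$ points. An ordering that avoids the complements places it among its last $k$. Since $2k<n$, the union is a cutset. So $\rho_1(n)\le c/n$.

**Step 4: $\liminf n\rho_1(n)\ge c^*$.** Pass to a subsequence on which $n\rho_1(n)$ tends to its limit inferior $c$, which is finite by Steps 1 and 3. Run (4) with $\alpha_k$ equal to $\rho_1(n)$ rounded down to a multiple of $1/\binom nk$. A cutset within these densities exists, and $\alpha_k=\alpha_{n-k}$. Lemma 3(c) therefore gives $u_{\lfloor n/2\rfloor}\ge\frac12$. Also,
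$$u_k\le k\rho_1(n),\qquad-\sigma_{n,k}(u_k)\le u_{k+1}-u_k\le\rho_1(n)-\sigma_{n,k}(u_k).\tag{5}$$

Interpolate the points $(k/n,u_k)$ linearly. By (3) and (5), these functions are uniformly $O(p)$ and uniformly Lipschitz on each interval $[a,\frac12]$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,\frac12]$. Its limit $u$ is locally Lipschitz on $(0,\frac12]$, with $u(p)\le cp$ and $u(\frac12)\ge\frac12$.

Summing the last inequality of (5) and applying Lemma 4 gives
$$u(p_2)-u(p_1)\le\int_{p_1}^{p_2}\big(c-T_p(u(p))\big)\,dp\qquad(0<p_1<p_2\le\tfrac12).$$
So $u'+T_p(u)\le c$ almost everywhere, and Lemma 6 yields $c^*\le c$. ∎

## C Proof of Theorem 2

**Theorem 2 (Restated).** *A cutset with densities at most $\alpha_k$ does not exist if $\Lambda\le1/e$, and exists if $\Lambda\ge3$.*

*Proof.* Suppose $\Lambda\le1/e$. We show by induction that $ku_k\le\sum_{j\le k}j\alpha_j$ for $1\le k\le n/2$. This inequality implies $u_k\le1/e$.

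For $k=1$ we have $u_1=\alpha_1$. If the inequality holds for $k$, then (BT) gives
$$\Phi_{n,k}(u_k)\le u_ke^{-1/k}\le\frac k{k+1}u_k.$$
Hence $(k+1)u_{k+1}\le ku_k+(k+1)\alpha_{k+1}$, which completes the induction. The same argument applies to $\tilde u$. So $u_h+\tilde u_h\le2/e<1$, and Lemma 3(c) excludes a cutset.

Conversely, suppose that no such cutset exists. By Lemma 3(b), $u_k<1$ for every $k$, so the minimum in (4) always equals its second argument. For $k\le n/2$, inequality (3) gives $\alpha_k\le u_k-u_{k-1}+2/k$. For $t\le n/2$ it follows that
$$\sum_{k\le t}k\alpha_k\le tu_t-\sum_{k<t}u_k+2t<3t.$$
Taking complements gives the same bound for the reversed sequence. So $\Lambda<3$. ∎

## D Proof of Theorem 3

By Lemma 1, $g_n(m,l)$ is the least $g$ for which some cutset on levels $m,\dots,l$ has at most $g$ members per level. This is the quantity studied in [6, 7]. We use three published bounds.

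- For $2m\le l\le n-m$, we have $g_n(m,l)\le\binom nm-\binom n{m-1}$. Indeed, [7, Theorem 5] gives a cutset that is a union of this many chains.
- For $m\le l<n/2$, we have $g_n(m,n-m)\le g_{n-1}(m,l)$ [6, Proposition 7].
- For $n/2-1<l\le n-m-2$, we have $g_n(m,n-m)\ge g_{n-1}(m,l)$ [6, Proposition 10].

Take $l=2m$ in the second bound and $l=n-m-2$ in the third. The second case of Theorem 3 then follows from the first case for $n-1$. Since $g_n(m,l)$ is nonincreasing in $l$, only the following statement remains.

**Theorem 3 (Remaining part).** *Fix $m\ge1$, and put $g=\binom nm-\binom n{m-1}$. For large $n$, no cutset on levels $m,\dots,n-m-1$ has at most $g-1$ members per level.*

For $j\ge1$, let $\varphi_j(b)=|\mathcal A^+|$, where $\mathcal A$ consists of the first $b$ sets of size $j$ in colex order. This function is nondecreasing and does not depend on $n$. The next lemma shows that it acts as a difference operator on certain polynomials. Its proof uses the binomial expansion familiar from Gotzmann's work on Hilbert polynomials [12].

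**Lemma 7.** *Let $Q(j)$ be a fixed finite sum of polynomials $\binom{j+c}a$, each with integers $c\ge a\ge0$. Then $\varphi_j(Q(j))=Q(j+1)-Q(j)$ for all large $j$.*

*Proof.* Write $[a,i]$ for the polynomial $\binom{j+a-i}a$, and call $i$ its offset. Pascal's rule reads
$$[a,i]=[a,i+1]+[a-1,i],$$
with $[-1,i]=0$. Initially $Q$ is a sum of terms with offsets at most $0$.

At stage $t=0,1,\dots$, all remaining terms have offsets at most $t$. Take a remaining term of largest degree $a_t$. Raise its offset to $t$ by repeated use of Pascal's rule, and set $[a_t,t]$ aside. This creates finitely many new terms, of degree $a_t-1$ and offset below $t$.

Each stage removes a term of largest degree and adds only terms of lower degree. So the process ends, with a polynomial identity
$$Q(j)=\sum_{i=0}^{r-1}\binom{j+a_i-i}{a_i},\qquad a_0\ge\dots\ge a_{r-1}\ge0.$$
For $j\ge r$, this is the expansion in (KK) with $c_i=j+a_i-i$. Hence
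$$\varphi_j(Q(j))=\sum_{i=0}^{r-1}\binom{j+a_i-i}{a_i-1}=Q(j+1)-Q(j).\qquad∎$$

*Proof of Theorem 3.* Suppose such a cutset exists. Its complements form a cutset on levels $m+1,\dots,n-m$. Let $b_j$ count the $j$-sets blocked by this second cutset. Then
$$b_m=0,\qquad b_{j+1}\le\varphi_j(b_j)+g-1,\qquad b_{n-m}=\binom nm.\tag{6}$$
The last equality holds because an unblocked $(n-m)$-set would extend to an ordering that avoids the cutset.

**Step 1: a rough bound.** Let $x=n-m$. For $m\le j\le x-m-1$, put $\theta_j=\sum_{i=m+1}^jg/\binom xi$. The terms with $i=m+1$ and $i=x-m-1$ are $O_m(1/n)$, and each other term is $O_m(1/n^2)$. So $\theta_j=O_m(1/n)$, and in particular $\theta_j\le1$ for large $n$.

We claim that $b_j\le\theta_j\binom xj$ in this range. This holds for $j=m$. If it holds for some $j<x-m-1$, then the segment of size $b_j$ lies inside $[x]$. Applying $\sigma_{x,j}\ge0$ gives $\varphi_j(b_j)\le\theta_j\binom x{j+1}$, and (6) gives the claim for $j+1$.

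At $j=x-m-1=n-2m-1$ we obtain $b_j\le\theta_j\binom x{m+1}=O_m(n^m)$. So there is an integer $\gamma\ge0$, depending only on $m$, such that the inequality
$$b_{n-m-s-1}\le\binom nm+\gamma\binom ns\tag{7}$$
holds for $s=m$.

**Step 2: the error loses one degree per level.** Suppose (7) holds for some $0\le s\le m$. Put $j=n-m-s-1$, and apply Lemma 7 to
$$Q(j)=\binom{j+m+s+1}m+\gamma\binom{j+m+s+1}s.$$
For large $n$, (6) gives
$$b_{n-m-s}\le\binom n{m-1}+\gamma\binom n{s-1}+g-1=\binom nm+\gamma\binom n{s-1}-1.$$
If $s\ge1$, this proves (7) for $s-1$. At $s=0$ it gives $b_{n-m}\le\binom nm-1$, which contradicts (6). ∎

## E Proof of Theorem 4

**Theorem 4 (Restated).** *For $K\subseteq[n/4,3n/4]$, the ratio $\rho_L(n,K)$ is between $1$ and $20$ times $|K|^{-1/L}$. The ratio $\rho_L(n)$ is between $1$ and $40$ times $(n-1)^{-1/L}$. For fixed $\alpha\in(0,1)$, the least $L$ with $\rho_L(n)\ge\alpha$ is $\ln n/\ln(1/\alpha)+O_\alpha(\ln\ln n)$.*

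Both constructions use a labelling that never decreases along an ordering, although each label occupies little of each level.

**Lemma 8.** *Let $n/4\le k_0\le k_1\le3n/4$ and $M\ge1$ be integers, and put $R=1+6(k_1-k_0)/n$. The sets with sizes in $[k_0,k_1]$ can be labelled by $1,\dots,M$ so that labels are nondecreasing under inclusion and each label has density at most $R/M+1/n$ at each level.*

*Proof.* Let $y(S)$ be the fraction of sets of size $|S|$ that strictly precede $S$ in colex order. Let $S\subset S'$ have sizes $k$ and $k+1$ in the given range, and let $\mathcal A$ be the segment of sets preceding $S$. Since $S\notin\mathcal A$, the set $S'$ is not in the segment $\mathcal A^+$. By (3),
$$y(S')\ge\Phi_{n,k}(y(S))\ge y(S)-\frac1{k+1}-\frac1{n-k-1}\ge y(S)-\frac6n.$$
So $z(S)=y(S)+6(|S|-k_0)/n$ is nondecreasing under inclusion, and it takes values in $[0,R)$.

Cut $[0,R)$ into $M$ equal half-open intervals, and label $S$ by the interval containing $z(S)$. At level $k$, the values of $z$ are spaced $1/\binom nk\le1/n$ apart. This gives the density bound. ∎

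*Proof of Theorem 4.*

**Lower bounds on $\rho_L$.** Let $K$ be any nonempty set of budgets, and let an $L$-cutset supported on $K$ have densities at most $\beta$. For $L$ independent uniformly random orderings, a union bound gives $1\le|K|\beta^L$. This proves both lower bounds in (a). It also shows that $L=\lceil\ln n/\ln(1/\alpha)\rceil$ suffices in (b).

**Upper bounds in (a).** Put $\mu=|K|^{1/L}$. We may assume $\mu\ge20$, since otherwise the bound is trivial. Let $M=\lceil L(\mu/e-1)\rceil$, so that $M\ge L\mu/4$. The number $N$ of nondecreasing $L$-tuples of labels satisfies
$$M\le N=\binom{M+L-1}L\le\Big(\frac{e(M+L-1)}L\Big)^L\le|K|\le n.$$

Apply Lemma 8 with $k_0=\min K$ and $k_1=\max K$, so that $R\le4$. List the $N$ tuples in order of nondecreasing sum. For $t\le N$, at the $t$-th smallest budget of $K$, put into $\mathcal B$ every set whose label occurs in the $t$-th tuple. Each level has density at most
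$$L\Big(\frac4M+\frac1n\Big)\le\frac{5L}M\le\frac{20}\mu.$$

To show that $\mathcal B$ is an $L$-cutset, we extend a fixed-point argument that Bajnok [7] used for one chain. Given $L$ orderings, sort the labels of their prefixes at the $t$-th budget. Let $f(t)$ be the position of the resulting tuple in the list.

Each coordinate of the sorted tuple is nondecreasing in $t$, so the sum strictly increases whenever the tuple changes. Thus $f:[N]\to[N]$ is nondecreasing and has a fixed point $t$. At the $t$-th budget, all $L$ prefixes lie in $\mathcal B$.

This proves $\rho_L(n,K)\le20/\mu$. The interval $[n/4,3n/4]$ contains at least $(n-1)/2$ integers, which gives the bound on $\rho_L(n)$.

**Remaining bound in (b).** We show that there is a constant $C_\alpha$ such that
$$L\ge8/\alpha\ \text{ and }\ n\ge C_\alpha L^6\alpha^{-L}\quad\Longrightarrow\quad\rho_L(n)<\alpha.\tag{8}$$

Apply Lemma 8 with $M=L^2$, $k_0=\lceil n/4\rceil$ and $k_1=k_0+\lfloor n/(6L)\rfloor$. Since $n\ge L^3$, each label has density at most $(1+2/L)/M$. Put $b=\lfloor\alpha M/(1+2/L)\rfloor-1$. Any $b$ labels together have density below $\alpha$.

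A uniformly random set of $b$ labels contains all entries of a given $L$-tuple with probability at least
$$\Big(\frac{b-L}M\Big)^L\ge\Big(\alpha-\frac4L\Big)^L\ge e^{-8/\alpha}\alpha^L.$$
Here we used $1-x\ge e^{-2x}$ for $0\le x\le\frac12$. Put $N=\lceil e^{8/\alpha}\alpha^{-L}(L\ln M+1)\rceil$. By a union bound over the $M^L$ tuples, there is a list of $N$ such label sets in which the entries of every tuple lie together in some set.

Assign $LM$ consecutive copies of this list to the levels $k_0,k_0+1,\dots$, one label set per level. This uses $LMN=O_\alpha(L^5\alpha^{-L})$ levels, which is at most $n/(6L)$ if $C_\alpha$ is large enough. At each of these levels, put into $\mathcal B$ the sets whose labels belong to the assigned label set.

Along any $L$ orderings, the labels change at most $L(M-1)$ times in total. So during some copy of the list, all $L$ labels stay constant. At some level of that copy, all $L$ prefixes lie in $\mathcal B$. Thus $\mathcal B$ is an $L$-cutset, which proves (8).

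For large $n$, the hypotheses of (8) hold with $L=\lfloor(\ln n-7\ln\ln n)/\ln(1/\alpha)\rfloor$. Since $\rho_L(n)$ is nondecreasing in $L$, part (b) follows. ∎
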